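\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathcal{E}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\II}{\operatorname{II}}
\newcommand{\diff}{\operatorname{Diff}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimal Distortion Morphs via the Contraction Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow of a time-dependent vector field that carries one compact
hypersurface of $\R^{n+1}$ onto another stretches and bends it along the way.
Bihun, Chicone, and Harris measured this distortion by two energies and proved
that each has a minimizer among the fields of this kind in a closed ball of
$L^2(0,1;W^{k,2}_0)$. We give a short, self-contained proof of their theorem.
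The ball, with its weak topology, is used as a compact parameter space for
Picard's integral equation. One contraction estimate then yields the flow, its
smoothness, and the continuous dependence of its derivatives on the field, so
that both energies are continuous functions on a compact set. The proof applies
for $k>(n+1)/2+1$ to the bending energy and for $k>(n+1)/2+2$ to the morphing
energy; these ranges contain the original ones.
\end{abstract}

\section{Introduction}

\subsection{Summary of Results}

Let $M$ and $N$ be isotopic compact oriented hypersurfaces in an open ball
$\Omega\subset\R^{n+1}$, and let $\SA^k_P$ consist of the vector fields of norm
at most $P$ in $L^2(0,1;W^{k,2}_0(\Omega;\R^{n+1}))$ whose flows take $M$ onto
$N$ at time one. The main theorem of Bihun, Chicone, and Harris
\cite[theorems~1.4 and~2.8]{BCH} asserts that, once $P$ is large enough for
$\SA^k_P$ to be nonempty, the bending distortion energy $E$ attains its minimum
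on this set if $k\geq (n+1)/2+3$, and the morphing distortion energy $\SE$ does
so if $k\geq (n+1)/2+4$.

We prove this theorem without quoting any result on the flows of nonsmooth
vector fields. The point is that a trajectory and its first two derivatives
with respect to the initial point are fixed points of three contractions of the
same Banach space, and that these contractions depend continuously on the field
in the \emph{weak} topology. Fewer derivatives are needed as a by-product: for
surfaces in $\R^3$, the conditions $k\geq5$ for $E$ and $k\geq6$ for $\SE$
become $k\geq3$ and $k\geq4$.

\subsection{Background and Motivation}

Optimizing over vector fields in place of diffeomorphisms is a standard method
in image matching (see~\cite{DGM,TY,Younes}). Its existence theorems rest on a
convergence theorem: weak convergence of fields implies locally uniform
convergence of their flows and of some spatial derivatives of the flows. The
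usual route to that result has separate stages. One constructs the flow, proves
that it is differentiable, bounds its derivatives by Gronwall's inequality and
induction on their order, and finally passes to the weak limit
(see~\cite{TY,Younes} and, for the bounds, \cite[proposition~1]{ATTY}).

The proof in~\cite{BCH} takes these stages from Dupuis, Grenander, and
Miller~\cite{DGM} and Trouv\'e and Younes~\cite{TY}. It then compares norms on
tensor bundles, proves pointwise convergence and uniform bounds for each
pulled-back tensor, and applies dominated convergence. Later existence results
for related matching problems appear in~\cite{ATTY,AMY}. The closest short
argument that we know is the proof of~\cite[theorem~1]{AMY}, which again takes
the convergence theorem as given. Our aim is a proof that is short with this
part of the work included.

The devices we combine are classical. The exponentially weighted norm is due to
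Bielecki~\cite{Bielecki}. Robbin~\cite{Robbin} obtained the smoothness of flows
from the implicit function theorem on a space of curves, and
Sotomayor~\cite{Sotomayor} treated the variational equation as a second
contraction alongside Picard's (see also~\cite{Chicone}). Contractions with a
parameter are used by Gamkrelidze~\cite{Gamkrelidze} to prove that trajectories
are stable under perturbations that are small only after integration in time.
The contribution here is to make these devices replace all the stages above at
once.

\subsection{Preliminaries, Definitions, and Results}
\label{subs:prelim}

Put $d=n+1$. Throughout, $M$ and $N$ are compact oriented smooth $n$-manifolds,
with or without boundary, embedded in an open ball $\Omega\subset\R^d$. They
are assumed to be isotopic: there is a smooth map $H:M\times[0,1]\to\R^d$ such
that every $H(\cdot,t)$ is an embedding, $H(\cdot,0)$ is the inclusion, and
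$H(M,1)=N$. An oriented hypersurface $S$ with unit normal $\nu$ has the induced
metric $g_S$, the volume form $\omega_S$, and the second fundamental form
$\II_S(X,Z)=\langle D_X\nu,Z\rangle$.

Let $V^k=W^{k,2}_0(\Omega;\R^d)$ and $\SH^k=L^2(0,1;V^k)$, and extend the
elements of $V^k$ by zero to $\R^d$. We always assume that the integers $k$ and
$r$ satisfy
\[
r\geq1,\qquad k>d/2+r .
\]
Besides the contraction principle and the inverse function theorem in Banach
spaces, we use three textbook facts (see~\cite{AF,Brezis}).
\begin{itemize}
\item[(A)] (Sobolev embedding.) There are $C>0$ and $\alpha\in(0,1)$ such that
every $u\in V^k$ is of class $C^r$ on $\R^d$, vanishes outside $\Omega$, and
satisfies
\[
|D^ju(x)|\leq C\|u\|_{V^k},\qquad
|D^ju(x)-D^ju(y)|\leq C\|u\|_{V^k}|x-y|^\alpha
\]
for $0\leq j\leq r$ and $x,y\in\R^d$. Here derivatives carry their norms as
multilinear maps.
\item[(B)] A closed ball in a separable Hilbert space is compact and metrizable
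in the weak topology.
\item[(C)] The inclusion $W^{1,2}(0,1)\subset C[0,1]$ is compact, and a compact
linear operator takes weakly convergent sequences to norm convergent ones.
\end{itemize}
For $P>0$, let $K$ be the ball $\{v\in\SH^k:\|v\|_{\SH^k}\leq P\}$
\emph{equipped with the weak topology}. By~(B), it is a compact metrizable
space.

The flow of $v\in\SH^k$ is defined by $F^v_t(x)=q(t)$, where $q$ is the
continuous solution of
\begin{equation}
\label{eq:Picard}
q(t)=x+\int_0^t v(q(s),s)\,ds,\qquad 0\leq t\leq1 .
\end{equation}
Lemma~\ref{lm:flow} shows that $q$ exists and is unique and that
$f^v_t:=F^v_t|_M$ is a $C^r$ embedding. These embeddings form the \emph{morph}
generated by $v$. We orient $f^v_t(M)$ by $f^v_t$ and write $g^v_t$ and, if
$r\geq2$, $\II^v_t$ for its fundamental forms. With $\psi^v=f^v_1$, the
admissible set is
\[
\SA^k_P=\{v\in K:\psi^v\in\diff^r(M,N)\}=\{v\in K:\psi^v(M)=N\}.
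\]
The two descriptions agree because $\psi^v$ is a $C^r$ embedding. In
particular, the set does not depend on the choice of $r$.

\begin{definition}[\cite{BCH}]
\label{df:energies}
Fix weights $B_1,B_2\geq0$, and let $\|\cdot\|$ be the norm on $(0,2)$-tensors
given by $g_M^*\otimes g_M^*$. The \emph{bending} and \emph{morphing distortion
energies} of $v\in\SA^k_P$ are, respectively,
\begin{align*}
E(v)&=\int_M\Big(B_1\|(\psi^v)^*g_N-g_M\|^2
      +B_2\|(\psi^v)^*\II_N-\II_M\|^2\Big)\,\omega_M,\\
\SE(v)&=\int_0^1\!\!\int_M\Big(B_1\|(f^v_t)^*g^v_t-g_M\|^2
      +B_2\|(f^v_t)^*\II^v_t-\II_M\|^2\Big)\,\omega_M\,dt .
\end{align*}
\end{definition}

\begin{theorem}
\label{th:main}
Let $k>(n+1)/2+1$. Then $\SA^k_P$ is nonempty for all sufficiently large $P$.
For every $P$ for which it is nonempty, the following hold.\\
(i) The energy $E$ attains its minimum on $\SA^k_P$.\\
(ii) If $k>(n+1)/2+2$, the energy $\SE$ attains its minimum on $\SA^k_P$.
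\end{theorem}

The extension to other isotopy classes \cite[theorems~1.5 and~2.10]{BCH}
follows as well. Given $\phi\in\diff(M)$ and a smooth isotopy $G_t:M\to M$,
$0\leq t\leq1$, define $E_\phi$ and $\SE_G$ by pulling back with
$\psi^v\circ\phi$ and $f^v_t\circ G_t$ in definition~\ref{df:energies}.

\begin{theorem}
\label{th:classes}
Theorem~\ref{th:main} remains true with $E_\phi$ and $\SE_G$ in place of $E$
and $\SE$.
\end{theorem}

The weights $(1,0)$ and $(1,1)$ in $E_\phi$ give minimizers of the functionals
$\Phi$ and $\Lambda$ of~\cite{BCH} on the set
$\{\psi^v\circ\phi:v\in\SA^k_P\}$.

\section{Bending and Morphing via Picard's Operator}

This section contains the proofs of both theorems. We begin with the usual
isotopy extension argument, which supplies an admissible field.

\begin{lemma}
\label{lm:nonempty}
The set $\SA^k_P$ is nonempty for all sufficiently large $P$.
\end{lemma}
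\begin{proof}
There is a radial diffeomorphism $\R^d\to\Omega$ that is the identity on a
smaller concentric ball containing $M\cup N$. After composing with it, we may
assume that $H$ takes values in $\Omega$. The map $\hat H(p,t)=(H(p,t),t)$ is
an injective immersion of the compact manifold $M\times[0,1]$, hence an
embedding. An immersion has smooth local left inverses (at boundary points,
first extend it in a chart). Thus $\partial_tH\circ\hat H^{-1}$ extends
smoothly near each point of the compact image of $\hat H$, and a partition of
unity gives $w\in C^\infty_c(\Omega\times\R;\R^d)$ with
$w(H(p,t),t)=\partial_tH(p,t)$. By uniqueness of the integral curves of a
smooth field, $f^w_t=H(\cdot,t)$. Hence $w\in\SA^k_P$ whenever
$P\geq\|w\|_{\SH^k}$.
\end{proof}

Let $Y=C([0,1];\R^d)$. On $Y$ we use the maximum norm $\|\cdot\|_\infty$ and
the equivalent norm
\[
\|q\|_\lambda=\max_{0\leq t\leq1}e^{-\lambda t}|q(t)|,\qquad \lambda=2C^2P^2 .
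\]
Picard's operator $S_v:Y\to Y$ is given by $S_v(q)(t)=\int_0^tv(q(s),s)\,ds$.

\begin{lemma}
\label{lm:Picard}
(i) For every $v\in K$, the map $S_v$ is of class $C^r$, and
$\|DS_v(q)h\|_\lambda\leq\frac12\|h\|_\lambda$ for all $q,h\in Y$.\\
(ii) For $0\leq j\leq r$, the map
$(v,q,h_1,\dots,h_j)\mapsto D^jS_v(q)[h_1,\dots,h_j]$ is continuous from
$K\times Y^{j+1}$ to $Y$.
\end{lemma}
\begin{proof}
(i) For $0\leq j\leq r$, define the $j$-linear map $A_j(v,q):Y^j\to Y$ by
\[
A_j(v,q)[h_1,\dots,h_j](t)=\int_0^tD_x^jv(q(s),s)[h_1(s),\dots,h_j(s)]\,ds,
\]
so that $A_0(v,q)=S_v(q)$. The integrand is measurable because
$(u,x)\mapsto D^ju(x)$ is continuous on $V^k\times\R^d$. Since
$\int_0^1\|v(\cdot,s)\|_{V^k}\,ds\leq P$, fact~(A) gives, in the operator norms
associated with $\|\cdot\|_\infty$,
\begin{equation}
\label{eq:bounds}
\|A_j(v,q)\|\leq CP,\qquad
\|A_j(v,q+h)-A_j(v,q)\|\leq CP\|h\|_\infty^\alpha .
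\end{equation}
For $j<r$, fact~(A) and the mean value inequality under the integral sign give
\[
\|A_j(v,q+h)-A_j(v,q)-A_{j+1}(v,q)[h,\cdot\,]\|\leq CP\|h\|_\infty^{1+\alpha}.
\]
Hence $S_v$ is of class $C^r$ and $D^jS_v(q)=A_j(v,q)$. By the Cauchy--Schwarz
inequality,
\[
|(DS_v(q)h)(t)|\leq C\|h\|_\lambda\int_0^t\|v(\cdot,s)\|_{V^k}\,e^{\lambda s}\,ds
\leq\frac{CP}{\sqrt{2\lambda}}\,e^{\lambda t}\|h\|_\lambda
=\tfrac12e^{\lambda t}\|h\|_\lambda .
\]

(ii) By~\eqref{eq:bounds}, the map is continuous in $(q,h_1,\dots,h_j)$,
uniformly with respect to $v\in K$. So we may fix these curves and vary only
$v$. The curve $A_j(v,q)[h_1,\dots,h_j]$ is linear in $v$, vanishes at $t=0$,
and has speed at most $C\|v(\cdot,t)\|_{V^k}\prod_i\|h_i\|_\infty$. It thus
defines a bounded linear operator $\SH^k\to W^{1,2}(0,1;\R^d)$. By~(C), this
operator is continuous from $K$ to $Y$.
\end{proof}

\begin{lemma}
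\label{lm:flow}
(i) For $v\in K$ and $x\in\R^d$, equation~\eqref{eq:Picard} has a unique
solution in $Y$. Each $F^v_t$ is of class $C^r$, maps $\Omega$ into $\Omega$,
and restricts to an embedding of $M$.\\
(ii) The functions $F^v_t(x)$, $DF^v_t(x)$, and, if $r\geq2$, $D^2F^v_t(x)$ are
jointly continuous in $(v,x,t)\in K\times\R^d\times[0,1]$.
\end{lemma}
\begin{proof}
(i) By lemma~\ref{lm:Picard}(i), the maps $S_v$ and $DS_v(q)$ have Lipschitz
constant at most $\frac12$ for $\|\cdot\|_\lambda$. By the contraction
principle, $I-S_v$ and its derivative at each point are bijections of $Y$. By
the inverse function theorem, $I-S_v$ is a $C^r$ diffeomorphism. If $x$ is
regarded as a constant curve, the unique solution of~\eqref{eq:Picard} is
$q=(I-S_v)^{-1}(x)$, which is a $C^r$ function of $x$.

Fix $t$, and define $\tilde v\in K$ by $\tilde v(\cdot,s)=-v(\cdot,t-s)$ for
$s\leq t$ and $\tilde v(\cdot,s)=0$ for $s>t$. The curve
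$s\mapsto q(\max\{t-s,0\})$ is a trajectory of $\tilde v$ from $F^v_t(x)$ to
$x$. Therefore $F^{\tilde v}_1$ is a $C^r$ left inverse of $F^v_t$, and
$F^v_t|_M$ is an embedding. Because this left inverse fixes every point outside
$\Omega$, we also have $F^v_t(\Omega)\subset\Omega$.

(ii) Write $q_a=\partial q/\partial x_a$ and, if $r\geq2$,
$q_{ab}=\partial^2q/\partial x_a\partial x_b$, and let $e_a$ be the $a$th
standard basis vector. Equation~\eqref{eq:Picard} and the chain rule give
\begin{equation}
\label{eq:three}
\begin{aligned}
q&=x+S_v(q),\\
q_a&=e_a+DS_v(q)\,q_a,\\
q_{ab}&=D^2S_v(q)[q_a,q_b]+DS_v(q)\,q_{ab}.
\end{aligned}
\end{equation}
Read each line as an equation $y=T_\mu(y)$ for the curve on its left, where
$\mu=(v,x)\in K\times\R^d$ and the curves from the earlier lines are known
functions of $\mu$. In every line $T_\mu$ has Lipschitz constant at most
$\frac12$. Its fixed point $y_\mu$ therefore satisfies
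\[
\|y_\mu-y_{\mu_0}\|_\lambda\leq\tfrac12\|y_\mu-y_{\mu_0}\|_\lambda
+\|T_\mu(y_{\mu_0})-T_{\mu_0}(y_{\mu_0})\|_\lambda .
\]
So $y_\mu$ is continuous in $\mu$ provided that $T_\mu(y)$ is continuous in
$\mu$ for each fixed $y$. By lemma~\ref{lm:Picard}(ii), this condition holds in
the first line. Thus $q$ is continuous in $\mu$, and the same lemma gives the
condition in the second line. Thus each $q_a$ is continuous, and the lemma
gives it in the third. Finally, the evaluation $(y,t)\mapsto y(t)$ is
continuous on $Y\times[0,1]$.
\end{proof}

\begin{lemma}
\label{lm:cont}
(i) The set $\SA^k_P$ is closed in $K$, hence compact.\\
(ii) The energy $E$ is continuous on $\SA^k_P$, and so is $\SE$ if $r\geq2$.
\end{lemma}
\begin{proof}
(i) Let $v^l\to v$ in $K$, with $v^l\in\SA^k_P$. The map
$(v,p)\mapsto\psi^v(p)$ is continuous on the compact space $K\times M$, so
$\psi^{v^l}\to\psi^v$ uniformly. The Hausdorff distance between the compact
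sets $\psi^v(M)$ and $N=\psi^{v^l}(M)$ is at most $\max_M|\psi^{v^l}-\psi^v|$
for every $l$. Hence $\psi^v(M)=N$.

(ii) Let $\sigma(z)$ be a local parametrization of $M$ with connected domain.
Put $f=F^v_t\circ\sigma$, and let subscripts on $f$ denote partial derivatives
in $z$. By lemma~\ref{lm:flow}, the vectors $f$, $f_i$, and (if $r\geq2$)
$f_{ij}$ are continuous in $(v,z,t)$, and $f_1,\dots,f_n$ are linearly
independent. The unit normal
\[
\nu=\pm\frac{f_1\times\dots\times f_n}{|f_1\times\dots\times f_n|},
\]
whose sign depends only on $\sigma$, is then continuous too. The components of
$(f^v_t)^*g^v_t$ and $(f^v_t)^*\II^v_t$ are
\[
\langle f_i,f_j\rangle\qquad\text{and}\qquad-\langle\nu,f_{ij}\rangle .
\]
For $v\in\SA^k_P$, those of $(\psi^v)^*g_N$ and $(\psi^v)^*\II_N$ are the
values at $t=1$ of $\langle f_i,f_j\rangle$ and $\II_N(f)(f_i,f_j)$, which
involve no second derivatives of $f$. Consequently the integrands of $E$ and
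$\SE$ are continuous on the compact spaces $\SA^k_P\times M$ and
$\SA^k_P\times M\times[0,1]$, respectively. They are thus uniformly continuous,
and their integrals are continuous in $v$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}]
The first assertion is lemma~\ref{lm:nonempty}. Take $r=1$ for~(i) and $r=2$
for~(ii). By lemma~\ref{lm:cont}, the energy is a continuous real function on a
nonempty compact space, so it attains its minimum.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:classes}]
The tensors in $E_\phi$ and $\SE_G$ are the pull-backs by $\phi$ and $G_t$ of
those in the proof of lemma~\ref{lm:cont}(ii). These maps are smooth and
independent of $v$, so the integrands are still jointly continuous. Hence
$E_\phi$ and $\SE_G$ are continuous on the compact set $\SA^k_P$.
\end{proof}

\section{Discussion}

Like the proof in~\cite{BCH}, ours obtains a minimizer from weak compactness
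and weak continuity. The saving lies in how the continuity is reached. A weak
limit is taken only in lemma~\ref{lm:Picard}(ii), and there it passes through a
compact \emph{linear} operator. This suffices because two fixed points can be
compared by evaluating both contractions on one fixed curve. For the same
reason we need no a priori bounds on the derivatives of the flow and no
subsequences. The quoted flow theory \cite[lemmas~B.1--B.3]{BCH} is replaced by
one estimate and the three equations in display~\eqref{eq:three}. Since the
conclusion is joint continuity on a compact space, the comparison of tensor
norms and the separate convergence and domination estimates of
\cite[lemmas~2.4--2.7]{BCH} are not needed either.

The conditions on $k$ in theorem~\ref{th:main} are those under which $V^k$
embeds in $C^1$ and in $C^2$, the orders of differentiation that occur in $E$
and in $\SE$. We regard the wider range as secondary, since it could also be
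deduced from the form of the convergence theorem quoted in~\cite{AMY}. The
argument gives no information on uniqueness of minimizers, or on the question
raised in~\cite{BCH} of whether some minimizer has norm less than $P$.

\end{document}
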